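# The Power of Local Propagation for Linear and Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when local constraint propagation decides feasibility of convex constraints over real variables. For every language of compact convex relations, one of two cases holds. Either bounds propagation with probing on single variables refutes every infeasible instance, or there are sparse infeasible instances whose every refutation must derive a constraint on a constant fraction of the variables. Thus, if any local rule is refutation complete for a language, then probing is complete too. For languages of linear inequalities on the unit interval, with arbitrary bounds on variables allowed, we give an explicit criterion and show that probing is incomplete exactly when the language can define addition. These results apply to the complementary slackness conditions that are propagated when bounding linear programs. In particular, no local rule makes this approach exact for the LP relaxation of Weighted Max-3-SAT. Our results concern the power of propagation, not its running time.

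## 1. Introduction

Large sparse linear programs are often bounded rather than solved. Dlask and Werner (2024) do this by propagating the complementary slackness conditions of a dual solution, turning each contradiction into a better dual solution. Their method can stop at a non-optimal point because propagation may overlook infeasibility. They point out (in their Remark 20 and Section 7) that no general theory predicts for which linear programs this happens. A related question is whether a stronger local rule can repair a weaker one that fails.

We answer both questions for classes of instances defined by a *language*, i.e., by a set of permitted constraint types that may be combined arbitrarily:

- For every language of compact convex relations, either probing is refutation complete, or some infeasible instances with $n$ variables and $O(n)$ constraints require derived constraints on $\Omega(n)$ variables (Theorem 1). Probing means fixing one variable and propagating bounds. The lower bound allows arbitrary, even non-convex, derived constraints on the original variables.
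- For linear inequalities on $[0,1]$ with arbitrary bounds on variables, probing is complete if and only if there is a function $(0,1)\to\{0,\frac12,1\}$ satisfying an explicit condition. Otherwise the language defines addition on a small interval (Theorem 2).
- If right-hand sides and finite bounds are arbitrary, local propagation is complete exactly for Horn systems, dual Horn systems, and systems with two variables per inequality (Corollary 1).
- The same dichotomy governs the fixed points of the method of Dlask and Werner. Weighted Max-3-SAT is on its negative side (Section 6).

Probing is known as 3B-consistency for numeric constraints (Lhomme, 1993) and as singleton arc consistency for finite domains (Debruyne & Bessière, 1997). The closest earlier results concern finite domains. There, Barto and Kozik (2014) characterized the languages solvable by local consistency, Barto (2016) showed that the hierarchy of consistencies collapses, and Kozik (2021) showed that singleton arc consistency suffices. Linear lower bounds hold for the remaining languages (see Atserias & Ochremiak, 2019). The proofs of the collapse use finite algebras, and their extensions to infinite domains assume finitely many orbits of tuples of each length (Mottet, Nagy, Pinsker, & Wrona, 2024). Neither setting covers linear inequalities over the reals. We use convexity in place of algebra. The main step is Proposition 1, which turns an infeasible instance that survives probing into one in which every bound is supported with slack.

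Our lower bound uses the width argument of Ben-Sasson and Wigderson (2001) on random lifts (Amit & Linial, 2002). Atserias and Dalmau (2022) showed, for finite domains, that large width follows when long paths of constraints carry no information. Averaging over a lift is familiar from LP decoding (Vontobel & Koetter, 2005).

The criterion in Theorem 2 is a pointwise version of the q-Horn condition (Boros, Crama, Hammer, & Saks, 1994; Boros, Hammer, & Sun, 1994), which Kimura and Makino (2016) applied to sign patterns of integer programs. The positive cases of Corollary 1 rest on classical facts (Cottle & Veinott, 1972; Hochbaum, Megiddo, Naor, & Tamir, 1993). Dlask and Werner (2022) gave sufficient conditions for exactness of coordinate-wise minimization, which is closely related to propagation.

## 2. Local Inference in Systems of Convex Constraints

A *relation* of arity $r\ge1$ is a non-empty compact convex subset of $\mathbb R^r$. A *language* $\Gamma$ is any set of relations. An *instance* $\Theta$ over $\Gamma$ consists of finitely many real variables and finitely many constraints. A constraint $C$ has a relation $R_C\in\Gamma$ and a *scope* $(x_1,\dots,x_r)$, and it requires $(x_1,\dots,x_r)\in R_C$. The indices $1,\dots,r$ are its *positions*. A variable may occupy several positions, and every variable occurs in some constraint.

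### 2.1 Bounds Consistency and Probing

A *box* $B$ assigns a non-empty compact interval $B_x$ to each variable $x$. We say that $x$ is *fixed* in $B$ if $B_x$ is a point. We write $C[B]=R_C\cap(B_{x_1}\times\dots\times B_{x_r})$.

**Definition 1.** *A box $B$ is*

- consistent *if for every constraint $C$, position $p$, and endpoint $a$ of $B_{x_p}$, there is $t\in C[B]$ (a* support*) with $t_p=a$;*
- singleton consistent *if for every variable $x$ and endpoint $a$ of $B_x$, there is a consistent box $B'\subseteq B$ with $B'_x=\{a\}$;*
- strict *if it is consistent, fixes no variable, and the supports can be chosen with $t_q$ in the interior of $B_{x_q}$ for all $q\ne p$.*

Consistent boxes are the fixed points of bounds propagation, and singleton consistent boxes are the fixed points of probing. We say that *probing is complete* for $\Gamma$ if every instance over $\Gamma$ with a singleton consistent box is feasible.

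An endpoint-wise convex combination of consistent boxes is consistent, because supports can be combined in the same way. So is the smallest box containing two consistent boxes. By convexity, 'endpoint' can be replaced by 'point' in the first two items of Definition 1. A singleton consistent box is consistent.

**Example 1.** *The constraints $x+y+z\le1$ and $(1-x)+(1-y)+(1-z)\le1$ on $[0,1]^3$ are infeasible. The unit cube is consistent but not strict, since $x=1$ forces $y=z=0$. The constraints $x+y=z$ and $x+y+\frac12=z$ on $[-1,1]^3$ are also infeasible, and here the cube is strict.*

### 2.2 Refutations and Gadgets

A *line* is an arbitrary condition on the values of some set of variables of the instance. A *refutation* is a finite sequence of lines ending with the false condition, in which each line is a constraint of the instance or a logical consequence of at most two earlier lines. Its *width* is the largest number of variables in a line.

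Any rule that combines constraints on at most $k$ variables at a time produces refutations of width at most $k$. Examples are $k$-consistency and variable elimination with short rows. So are the activity propagation and right-hand side tightening of Dlask and Werner (2024, Section 3), when each block involves at most $k$ variables.

A *gadget* is an instance over $\Gamma$ with a list of distinct *terminal* variables. Its other variables are *private*. The projection of its solution set to the terminals, if non-empty, is a relation, which we call *definable*. The intersection of a decreasing sequence of definable relations is *limit-definable*. By compactness, a gadget built from limit-definable relations defines a limit-definable relation.

**Lemma 1.** *Let $\Theta$ be an instance over $\Gamma$ with arities at most $r$. If $\Theta$ has no singleton consistent box, it has a refutation of width at most $r+1$. Otherwise it has a singleton consistent box whose intervals are limit-definable.*

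*Proof.* We maintain sets $J_x\subseteq\mathbb R$ and $P_{xy}\subseteq\mathbb R^2$ for $x\ne y$. Initially, $J_x$ is the projection of some constraint to a position occupied by $x$, and $P_{xy}=J_x\times J_y$. Let $T(C,x,a)$ consist of the $t\in R_C$ with $t_p=a$ if $x_p=x$, and $(a,t_p)\in P_{xx_p}$ otherwise. One round makes the following updates simultaneously:

1. Keep $a\in J_x$ only if $T(C,x,a)\neq\emptyset$ for all $C$.
2. Keep $(a,b)\in P_{xy}$ only if $a\in J_x$, $b\in J_y$, and for every $C$ and $p$ with $x_p=y$, some $t\in T(C,x,a)$ has $t_p=b$.

After any number of rounds, these sets are definable or empty, and they can be derived using lines with at most $r+1$ variables. If one becomes empty, we have a refutation.

Otherwise, by compactness, their limits are non-empty and are unchanged by a round. For $a\in J_x$, the box with $\{a\}$ at $x$ and $\{b\mid(a,b)\in P_{xy}\}$ at each $y\ne x$ is then consistent and contained in $J$. So $J$ is singleton consistent.

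Finally, let $I$ be any singleton consistent box. By induction, the rounds never remove a point $a\in I_x$, nor a pair $(a,b)$ such that some consistent box in $I$ has $\{a\}$ at $x$ and contains $b$ at $y$. Hence no set becomes empty. □

### 2.3 Lifts

The *incidence graph* of an instance has the variables and constraints as vertices, with one edge for each position. An *$N$-lift* has $N$ copies $(x,i)$ of each variable and $N$ copies $(C,i)$ of each constraint. Position $p$ of $(C,i)$ is occupied by $(x_p,\pi_{C,p}(i))$, where each $\pi_{C,p}$ is a permutation. Every box can be *copied* to a lift, and this preserves all three properties in Definition 1.

**Lemma 2.** *Let $\Theta$ be infeasible.*

*(a) Every lift of $\Theta$ is infeasible.*

*(b) For every box $I$ there is $\varepsilon>0$ such that no lift has a solution in the copy of $I$, even after deleting up to an $\varepsilon$-fraction of the copies of each constraint.*

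*(c) There are lifts of $\Theta$ whose incidence graphs have arbitrarily large girth.*

*Proof.* Given an assignment to a lift, let $\bar x$ be the average of the values of the copies of $x$. For each $C$, the tuple $(\bar x_1,\dots,\bar x_r)$ is the average of the tuples assigned to the copies of $C$. Convexity gives (a).

In (b), a solution would put this tuple within $O(\varepsilon)$ of $R_C$, with a constant depending only on $\Theta$ and $I$. For small $\varepsilon$, compactness shows that no point of $I$ is this close to satisfying all constraints.

For (c), index the copies by $\mathbb Z_2^E$, where $E$ is the edge set, and let each edge flip its own coordinate. A cycle in this lift projects to a non-backtracking closed walk that uses every edge an even number of times. The walk covers some cycle at least twice, so the girth at least doubles. Now iterate. □

### 2.4 The Dichotomy

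**Theorem 1.** *For every language $\Gamma$ of compact convex relations, exactly one of the following holds.*

*(i) Probing is complete for $\Gamma$.*

*(ii) There are $c>0$ and infeasible instances over a fixed finite subset of $\Gamma$, with arbitrarily large numbers $n$ of variables and $O(n)$ constraints, all of whose refutations have width at least $cn$.*

*Case (ii) holds if and only if some infeasible instance over definable relations has a strict box.*

We prove this in the next two sections.

## 3. From Singleton Consistent Boxes to Strict Boxes

Call a pair $(\Theta,I)$ *normal* if $I$ is a singleton consistent box that fixes no variable and $C[I]=R_C$ for every constraint $C$. Every consistent box is then contained in $I$.

The two *literals* of a variable $x$ are the two affine bijections $I_x\to[0,1]$. For a literal $\alpha$ of $x$ and a box $B$, let $\alpha(B)$ be the maximum of $\alpha$ on $B_x$. These numbers determine the box. In these coordinates, the consistent boxes form a finite-dimensional convex set.

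### 3.1 Forcing Between Bounds

Let $(\Theta,I)$ be normal. Choose a *reference box* $B$ in the relative interior of the set of consistent boxes. Every consistent $B'$ then occurs in a decomposition

$$B=\omega B'+(1-\omega)B'',\qquad 0<\omega<1,\quad B''\text{ consistent}. \tag{1}$$

Taking $B'=I$ shows that $B$ fixes no variable. Taking $B'$ with $\alpha(B')=0$, which exists by singleton consistency, shows that

$$\alpha(B)<1\quad\text{for every literal }\alpha. \tag{2}$$

Let $C$ be a constraint, $p$ a position, and $\alpha$ a literal of $x_p$. Let $Q(C,p,\alpha)$ be the set of pairs $(q,\beta)$, where $q\ne p$ and $\beta$ is a literal of $x_q$, such that

$$t\in C[B],\quad\alpha(t_p)=\alpha(B)\quad\Longrightarrow\quad\beta(t_q)=\beta(B). \tag{3}$$

For each such pair we draw an *arc* $\alpha\to\beta$. By averaging, there is $t\in C[B]$ with $\alpha(t_p)=\alpha(B)$ and $\beta(t_q)<\beta(B)$ for all $(q,\beta)\notin Q(C,p,\alpha)$ with $q\neq p$. We call it a *loose support*. In particular, $B$ is strict if there are no arcs.

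The first lemma shows that arcs persist in every consistent box.

**Lemma 3.** *Let $Q=Q(C,p,\alpha)$ be non-empty, let $B'$ be consistent, and let $t\in R_C$ satisfy*

$$\alpha(t_p)\ge\alpha(B'),\qquad\beta(t_q)\le\beta(B')\quad\forall(q,\beta)\in Q. \tag{4}$$

*Then all inequalities in (4) are equalities.*

*Proof.* Take a decomposition (1) and $t''\in C[B'']$ with $\alpha(t''_p)=\alpha(B'')$. Let $t^0$ be a loose support and put

$$s=(1-\eta)t^0+\eta\big(\omega t+(1-\omega)t''\big)\in R_C.$$

Then $\alpha(s_p)\ge\alpha(B)$, and $s$ obeys the bounds of $B$ indexed by $Q$. For small $\eta>0$, it also obeys all other bounds at positions $q\ne p$, since $t^0$ obeys them strictly.

Suppose $\alpha(s_p)>\alpha(B)$. Pick $(q,\beta)\in Q$. Since $B$ is consistent and does not fix $x_q$, there is $s'\in C[B]$ with $\beta(s'_q)<\beta(B)$. By (3), $\alpha(s'_p)<\alpha(B)$. The point between $s$ and $s'$ at which $\alpha$ equals $\alpha(B)$ lies in $C[B]$ and violates (3).

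Hence $\alpha(s_p)=\alpha(B)$ and $s\in C[B]$. By (3), $\beta(s_q)=\beta(B)$ on all of $Q$. A strict inequality in (4) would contradict one of these equalities. □

**Lemma 4.** *For every arc $\alpha\to\beta$ there is a directed path from $\beta$ to $\alpha$.*

*Proof.* Let $U$ be the set of literals from which $\alpha$ is reachable, including $\alpha$. Suppose $\beta\notin U$. Define a box $B^-$ by $\gamma(B^-)=\gamma(B)-\eta(1-\gamma(B))$ for all literals $\gamma$. It prolongs the segment from $I$ to $B$, so it is consistent for small $\eta>0$. By (2), $\gamma(B^-)<\gamma(B)$ for all $\gamma$.

Define a box $B'$, with $B^-\subseteq B'\subseteq B$, by

$$\gamma(B')=\begin{cases}\gamma(B^-)&\text{if }\gamma\in U,\\ \gamma(B)&\text{otherwise.}\end{cases}$$

Endpoints indexed by $U$ have supports in $B^-$. No arc enters $U$ from outside, so the loose supports of the other endpoints lie in $B'$ for small $\eta$. Thus $B'$ is consistent.

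Let the arc come from $(q,\beta)\in Q(C,p,\alpha)$, and take $t\in C[B^-]$ with $\alpha(t_p)=\alpha(B^-)=\alpha(B')$. This tuple satisfies (4), but $\beta(t_q)\le\beta(B^-)<\beta(B')$. This contradicts Lemma 3. □

We call the strongly connected components of the arc graph *classes*. By Lemma 4, no arc leaves a class.

**Lemma 5.** *For every class $K$ and $a\in[0,1]$, there is a consistent box on which all literals of $K$ are constant and equal to $a$. In particular, $K$ contains at most one literal of each variable.*

*Proof.* Let $\alpha,\beta\in K$. By Lemma 3, a consistent box that fixes the variable at the tail of an arc also fixes the variable at its head. So if $\alpha$ has a constant value $a$ on a consistent box, then $\beta$ is constant on it too.

The value of $\beta$ depends only on $a$, because we can apply the same observation to the smallest box containing two such boxes. Denote it by $g(a)$. The function $g$ is defined on all of $[0,1]$ by singleton consistency, and it is affine by convexity. Exchanging $\alpha$ and $\beta$ gives its inverse, so it is a bijection of $[0,1]$.

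Lemma 3 with $B'=I$, applied along a path from $\alpha$ to $\beta$, gives $g(1)=1$. Hence $g$ is the identity. □

### 3.2 Removing All Arcs

Call a normal pair *reduced* if no relation $R_C$ satisfies an identity $\alpha(t_p)=\beta(t_q)$, where $p\ne q$ and $\alpha,\beta$ are literals of $x_p,x_q$.

We now give each copy of a variable a height, so that every literal with an outgoing arc has one that leads upwards. In a finite instance, this is possible only if there are no arcs.

**Proposition 1.** *Let $(\Theta,I)$ be reduced and infeasible. There is an infeasible instance $\Theta'$ with a strict box, obtained from a lift of $\Theta$ by deleting some constraints and adding the constraint $I_x$ on every copy of each variable $x$. The strict box lies in the interior of the copy of $I$.*

*Proof.* For each $C$, choose $t^C\in R_C$ that avoids all hyperplanes $\alpha(t_p)=\beta(t_q)$ with $p\ne q$. This is possible because $R_C$ is convex and is contained in none of these finitely many hyperplanes.

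Let $\mathcal K$ be the set of classes. We define offsets $d_{C,p}\in\mathbb Z^{\mathcal K}$ as follows. Given $K$, each position $p$ whose variable has a literal $\alpha\in K$ receives the value $\alpha(t^C_p)$. By Lemma 5, this is unambiguous. Let $d_{C,p}(K)$ be the number of positions that receive a smaller value, or $0$ if $p$ receives none. Thus a larger value gives a larger offset.

The variables of $\Theta'$ are $(x,h)$ for $h\in\{0,\dots,M-1\}^{\mathcal K}$, each constrained to $I_x$. For every $C$ and $h$, put the relation $R_C$ on the variables

$$(x_1,h+d_{C,1}),\ \dots,\ (x_r,h+d_{C,r}),$$

provided they all exist. Computing modulo $M$ would give a lift of $\Theta$, and we have omitted only an $O(1/M)$-fraction of the copies of each constraint. By Lemma 2(b), $\Theta'$ is infeasible for large $M$.

Consistent boxes of $\Theta$ copy to consistent boxes of $\Theta'$, so $\Theta'$ with the copy of $I$ is normal. Choose a reference box for it. By (2), it remains to show that $\Theta'$ has no arcs.

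Suppose that a class $K'$ of $\Theta'$ contains an arc. Apply Lemma 3 in $\Theta'$ to the copy of the reference box of $\Theta$. This shows that arcs of $\Theta'$ project to arcs of $\Theta$. So $K'$ projects into one class $K$ of $\Theta$.

Choose a literal of $K'$ whose variable $(x,h)$ has the largest coordinate $h(K)$, and let $\alpha\in K$ be its projection. This literal has an outgoing arc. Hence, in some copy of a constraint $C$ and at some position $p$, its set $Q$ in $\Theta'$ is non-empty.

By Lemma 4, every $(q,\beta)\in Q$ refers to a literal of $K'$. Our choice of $h$ gives $d_{C,q}(K)\le d_{C,p}(K)$, and so

$$\beta(t^C_q)\le\alpha(t^C_p)\qquad\forall(q,\beta)\in Q.$$

Let $B'$ be the copy of the box given by Lemma 5 for $K$ and $a=\alpha(t^C_p)$. Then $t^C$ satisfies (4) in $\Theta'$. Lemma 3 gives $\beta(t^C_q)=\alpha(t^C_p)$, contrary to the choice of $t^C$. □

## 4. From Strict Boxes to Wide Refutations

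In a strict box, a long chain of constraints carries no information. A *step* from $x_p$ to $x_q$ consists of a constraint $C$ and two distinct positions $p,q$. It *allows* the pairs $(t_p,t_q)$ with $t\in C[B]$.

**Lemma 6.** *For every strict box $B$ there is $\ell\ge2$ with the following property. For any chain of $\ell$ consecutive steps from $x$ to $y$, and any $a\in B_x$ and $b\in B_y$, there are values $a=a_0,a_1,\dots,a_\ell=b$ such that the $i$-th step allows $(a_{i-1},a_i)$. The same $\ell$ works in all lifts.*

*Proof.* Rescale each interval to $[-1,1]$. There is $\kappa<1$ such that the convex set allowed by any step contains a point on each side of the square whose other coordinate lies in $[-\kappa,\kappa]$. The maximum of $ua+vb$ over its points $(a,b)$ is therefore at least $(1-\kappa)\max\{|u|,|v|\}$. So the set contains all $(a,b)$ with $|a|+|b|\le1-\kappa$.

In particular, it contains the origin, and by convexity every $a$ has a successor of absolute value at most $\kappa|a|$. Choose $k$ with $\kappa^{k-1}\le1-\kappa$. From either end of the chain we can reach $0$ in $k$ steps. Take $\ell=2k$. □

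**Lemma 7.** *Let an instance have a simple incidence graph, and let $0<\delta<1$. There is $\tau>0$ such that for all large $N$, some $N$-lift has fewer than $(1+\delta)v$ edges within every set of $v$ vertices, for $1\le v\le\tau N$.*

*Proof.* Choose the permutations independently and uniformly. Let the original graph have $n_0$ vertices, and put $m=\lceil(1+\delta)v\rceil$. For small $\tau$ we have $m\le N/2$, so any $m$ specified edges are present with probability at most $(2/N)^m$. The probability of a violation with $v$ vertices is at most

$$\binom{n_0N}{v}\binom{v^2}{m}\Big(\frac2N\Big)^m\le\Big(\frac{3n_0N}{v}\Big)^v\Big(\frac{6v}{N}\Big)^{(1+\delta)v}\le\big(18n_0(6\tau)^\delta\big)^v.$$

For small $\tau$, the sum over $v\ge1$ is less than $1$. □

**Proposition 2.** *If an infeasible instance over definable relations has a strict box, then case (ii) of Theorem 1 holds.*

*Proof.* Let $B$ be the strict box, $r$ the largest arity, and $\ell$ as in Lemma 6. By Lemma 2, we may assume that the girth exceeds $2\ell$. Take the lift from Lemma 7 with $\delta=1/(12\ell)$, and replace each constraint by its gadget with fresh private variables. The result is an infeasible instance over a finite subset of $\Gamma$, with numbers of variables and constraints proportional to $N$.

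Say that a set $S$ of gadgets *entails* a line if every assignment that satisfies $S$, and whose non-private variables lie in $B$, satisfies the line. Put $s=\tau N/(r+1)$. We claim that

$$\text{if $S$ is a minimal set entailing a line with $w$ variables and $|S|\le s$, then } w\ge\frac{|S|}{12\ell}. \tag{5}$$

Assume $S\neq\emptyset$ and consider the incidence graph of the gadgets in $S$ and their terminals. Mark each terminal that occurs in the line, and each gadget with a private variable that occurs in the line. At most $w$ vertices are marked. Delete the unmarked terminals of degree one, and call the remaining graph $F$. It has two properties:

1. Every unmarked vertex has degree at least two.
2. There is no path of $2\ell$ unmarked vertices of degree two.

If the first property fails, let $S_0$ consist of an unmarked gadget of degree at most one. If the second fails, let $S_0$ consist of the $\ell$ gadgets on the path. By minimality, some assignment in $B$ satisfies $S\setminus S_0$ and violates the line. Using consistency in the first case and Lemma 6 in the second, we can satisfy $S_0$ as well, changing only variables that occur neither in the line nor in $S\setminus S_0$. This contradicts entailment.

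Let $F$ have $v$ vertices, so that $|S|\le v\le\tau N$. By Lemma 7, the sum of $\deg-2$ over $F$ is less than $2\delta v$. Let $X$ be the set of vertices that are marked or have degree at least three. Only marked vertices contribute negatively to this sum, each at least $-2$. Hence

$$|X|\le2\delta v+3w,\qquad\sum_{u\in X}\deg u\le2\delta v+2|X|.$$

By the second property and the girth bound, $F-X$ consists of paths with fewer than $2\ell$ vertices. Each has two edges to $X$, so there are at most $\delta v+|X|$ of them. Therefore

$$v\le2\ell(\delta v+|X|)\le6\ell\delta v+6\ell w=\frac v2+6\ell w,$$

which proves (5).

Now consider a refutation, and let the *weight* of a line be the least size of a set entailing it. Input constraints have weight at most $1$. The weight of a derived line is at most the sum of the weights of its premises. By (5) with $w=0$, the last line has weight greater than $s$.

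For large $N$, the first line of weight greater than $s/2$ thus has weight at most $s$. By (5), it has at least $s/(24\ell)$ variables, which is linear in $N$. □

*Proof of Theorem 1.* By Lemma 1, cases (i) and (ii) exclude each other. By Proposition 2, it suffices to find an infeasible instance over definable relations with a strict box whenever (i) fails.

So suppose that an infeasible instance has a singleton consistent box. Take the box $I$ from Lemma 1 and replace each $R_C$ by $C[I]$. We obtain an infeasible instance $\Theta$ over limit-definable relations, with a singleton consistent box $I$ such that $C[I]=R_C$ for all $C$. Among all such pairs, choose one that minimizes the number of variables plus the number of positions. We show that it is reduced.

If $I$ fixed a variable, we could project it out of all constraints, dropping those with no other variable. This would give a smaller pair.

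Suppose that some $R_C$ satisfies $\alpha(t_p)=\beta(t_q)$ with $p\ne q$.

- Let $x_p=x_q$. A consistent box fixing this variable at an endpoint shows that $\alpha=\beta$. So $t_p=t_q$ on $R_C$, and position $q$ can be projected out.
- Let $x=x_p$ and $y=x_q$ be distinct, and put $g=\beta^{-1}\circ\alpha$. The graph of $g$ is a projection of $R_C$, so it is limit-definable. Substitute $g(x)$ for $y$ at every position occupied by $y$. The relations stay limit-definable and the instance stays infeasible. Every consistent box has $B_y=g(B_x)$, so singleton consistency is preserved.

Both cases contradict minimality.

Proposition 1 now gives an infeasible instance with a strict box. Its relations are limit-definable, since each $I_x$ is a projection of a constraint. Replace each relation by a sufficiently late definable member of its decreasing sequence. The instance stays infeasible by compactness, and enlarging relations keeps the box strict. □

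## 5. Systems of Linear Inequalities

For linear inequalities, the dividing line can be made explicit. Let $\mathcal L$ be any set of inequalities $a_1t_1+\dots+a_rt_r\le b$ with non-zero real coefficients, each satisfiable in its unit cube. An equation counts as two inequalities. Let $\Gamma(\mathcal L)$ consist of their solution sets in the unit cubes, together with all closed subintervals of $[0,1]$, including points.

**Definition 2.** *A function $\theta\colon(0,1)\to\{0,\frac12,1\}$ is* admissible *for $\mathcal L$ if for every inequality in $\mathcal L$ and every $t\in[0,1]^r$ with $a^Tt=b$,*

$$\sum_{p:\ 0<t_p<1,\ a_p>0}\theta(t_p)\;+\sum_{p:\ 0<t_p<1,\ a_p<0}\big(1-\theta(t_p)\big)\;\le\;1. \tag{6}$$

**Definition 3.** *A language* defines addition *if for some $s\in\mathbb R$ and $\rho>0$, the relation*

$$\{(s+u,\,s+v,\,s+w)\mid u+v=w,\ |u|,|v|,|w|\le\rho\}$$

*is definable.*

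**Theorem 2.** *The following are equivalent:*

*(a) Probing is complete for $\Gamma(\mathcal L)$.*

*(b) There is an admissible function for $\mathcal L$.*

*(c) $\Gamma(\mathcal L)$ does not define addition.*

We need two simple lemmas.

**Lemma 8.** *Let the intervals $[l_p,u_p]$ be consistent for $a^Tt\le b$. Let $\xi_p=l_p+\theta_p(u_p-l_p)$, where $\theta_p\in[0,1]$ and $\sum_{a_p>0}\theta_p+\sum_{a_p<0}(1-\theta_p)\le1$. Then $a^T\xi\le b$.*

*Proof.* Let $m$ be the minimum of $a^Tt$ on the box, and put $w_p=|a_p|(u_p-l_p)$. Consistency gives $m+w_p\le b$ for all $p$. The number $a^T\xi-m$ is a non-negative combination of the $w_p$ with total weight at most $1$. □

**Lemma 9.** *Let $c,c'>0$ and $a_1a_2a_3\ne0$. Over unbounded real variables, the equation $u+v=w$ is a projection of a finite system of constraints of the forms*

$$u=0,\qquad u+cv\le0,\qquad u+c'v\ge0,\qquad a_1u+a_2v+a_3w\le0.$$

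*Proof.* Four binary constraints of these forms express the chain

$$u_0\le-cu_1\le cc'u_2\le-c'u_3\le u_0.$$

This defines $u_1=-u_0/c$. Impose the ternary inequality both on $(u,v,w)$ and on $-(u,v,w)/c$. This defines $a_1u+a_2v+a_3w=0$. Finally, the equations

$$a_1u'+a_3u=0,\qquad a_2v'+a_3v=0,\qquad a_1u'+a_2v'+a_3w=0$$

define $u+v=w$. □

Suppose that a homogeneous linear system projects onto the plane $u+v=w$. By combining solutions for $(u,v)=(\pm1,0)$ and $(0,\pm1)$, every point of the plane extends to a solution of norm $O(|u|+|v|)$. So the system still defines addition for small $\rho$ when its variables are confined to neighborhoods of zero.

*Proof of Theorem 2.* (a)⇒(c). Suppose that addition is definable. Since variables can be fixed, both $u+v=w$ and $u+v+\rho/8=w$ are definable on $[-\rho/4,\rho/4]^3$, with all values measured from $s$. This is the second system of Example 1, rescaled. It is infeasible and has a strict box, so (a) fails by Theorem 1.

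(c)⇒(b). Consider the nodes $\lambda=(s,\epsilon)$ with $s\in(0,1)$ and $\epsilon=\pm1$, and put $\bar\lambda=(s,-\epsilon)$. The *displacement* of a variable $x$ from $\lambda$ is $\epsilon(x-s)$.

Take an inequality and a point $t$ as in Definition 2. To every position with $0<t_p<1$, assign the node $\lambda_p=(t_p,\operatorname{sign}a_p)$. For any two such positions $p\ne q$, draw an edge $\lambda_p\to\bar\lambda_q$. Fixing the other positions at $t$ gives an inequality $u\le cv$ with $c>0$, where $u$ and $v$ are displacements from the tail and the head. Every directed path defines an inequality of the same form. We disregard the limits $0$ and $1$, as justified after Lemma 9.

As in the 2-SAT algorithm of Aspvall, Plass, and Tarjan (1979), extend reachability to a linear order on the strongly connected components. Let $\theta(\lambda)$ be $1$, $\frac12$, or $0$ according as the component of $\lambda$ comes after, equals, or comes before that of $\bar\lambda$. Then $\theta(\bar\lambda)=1-\theta(\lambda)$.

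Every edge $\lambda\to\mu$ is accompanied by $\bar\mu\to\bar\lambda$, which gives $\theta(\lambda)\le\theta(\mu)$. Hence $\theta(\lambda_p)+\theta(\lambda_q)\le1$ for all $p\ne q$. The function $s\mapsto\theta((s,1))$ is therefore admissible, unless some inequality and point have three nodes $\lambda_1,\lambda_2,\lambda_3$ of value $\frac12$.

In that case, each $\lambda_i$ is strongly connected to $\bar\lambda_i$. The path from $\bar\lambda_1$ to $\lambda_1$ defines $u+c'v\ge0$ on displacements from $\lambda_1$, with $c'>0$. There are also paths from $\lambda_1$ to $\lambda_2$ and to $\lambda_3$, through $\bar\lambda_2$ and $\bar\lambda_3$. Attach them to the second and third of our three positions, and fix all remaining positions at $t$. This defines

$$u+c_2v+c_3w\le0,\qquad c_2,c_3>0,$$

on displacements from $\lambda_1$. Setting $w=0$ supplies the remaining form in Lemma 9. So addition is definable, contrary to (c).

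(b)⇒(a). Suppose that an infeasible instance has a singleton consistent box $I$. Substitute constants for the fixed variables, drop the constraints with no variable left, and intersect the other relations with $I$. Each relation is now a box intersected with at most one half-space, and none of its coordinates is constant. It is thus full-dimensional, so the pair is reduced.

By Proposition 1, there is an infeasible system of copies of these constraints and bounds, with a strict box $B$ whose intervals lie in $(0,1)$. Let $\ell$ be as in Lemma 6. By Lemma 2, we may assume that the girth exceeds $4\ell+2$. Take a minimal set of constraints with no solution in $B$, remove one constraint $C$, and call the rest $S$. Let $C$ have scope $(x_1,\dots,x_r)$ and choose $t\in C[B]$.

We first construct a box $B'\subseteq B$ that is consistent for $S$ and fixes every $x_p$ at $t_p$. In the incidence graph of $S$, the balls of radius $2\ell$ around $x_1,\dots,x_r$ are disjoint trees. In the $p$-th tree, let $B'$ consist of the projections of the set of solutions of that tree in $B$ with $x_p=t_p$. This set is non-empty because $B$ is consistent. Outside the trees, let $B'=B$. By Lemma 6, $B'$ also agrees with $B$ at distance $2\ell$ from $x_p$. Only these variables connect the trees to other constraints, so $B'$ is consistent.

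Now $S$ has a solution in $B$, but none with $x_p=t_p$ for all $p$. Let $j$ be the least index such that fixing $x_1,\dots,x_j$ in this way leaves no solution. Let $P$ be the non-empty polytope of solutions in $B$ with only $x_1,\dots,x_{j-1}$ so fixed. Choose $\sigma\in P$ minimizing $|\sigma_{x_j}-t_j|$. This minimum is positive. Define $\xi\in B'$ by

$$\xi_x=\min B'_x+\theta(\sigma_x)\,(\max B'_x-\min B'_x).$$

If an inequality of $S$ is tight at $\sigma$, then $\xi$ satisfies it by (6) and Lemma 8. Here we discard the non-negative terms of (6) that belong to substituted constants. The point $\xi$ also satisfies all bounds and has $\xi_{x_p}=t_p$ for all $p$.

Hence $\sigma+\eta(\xi-\sigma)\in P$ for small $\eta>0$. Its coordinate $x_j$ is closer to $t_j$, a contradiction. □

**Example 2.** *Consider all packing inequalities $z_1+\dots+z_r\le1$, where each $z_p$ is $t_p$ or $1-t_p$. Let $\theta(s)$ be $0$, $\frac12$, or $1$ for $s<\frac12$, $s=\frac12$, or $s>\frac12$. Condition (6) asks that the values $\theta(z_p)$ with $0<z_p<1$ sum to at most $1$ whenever $\sum_pz_p=1$, which is true. So probing is complete, although bounds propagation alone is not, by Example 1. This is a continuous version of an example of Kun and Szegedy (2016).*

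*The function $1-\theta$ is admissible for the covering inequalities $z_1+\dots+z_r\ge1$. The equation $t_1+t_2+t_3=1$ has no admissible function, as the point $(\frac13,\frac13,\frac13)$ shows.*

**Remark 1.** *With addition and bounds, one can write any system of inequalities with integer coefficients and bounded variables, using a number of constraints linear in its bit length. Products are built by doubling and adding, and all values are scaled to fit within $\rho$ (cf. Průša & Werner, 2019). So a language $\Gamma(\mathcal L)$ escapes probing only by encoding general linear programming.*

The answer is simpler when the right-hand sides are unrestricted.

**Corollary 1.** *Fix a set of coefficient vectors with non-zero entries. Consider systems of inequalities with these coefficient vectors, arbitrary right-hand sides, and arbitrary finite bounds on all variables. Every consistent box contains a solution in each of the following cases:*

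1. *Every vector has at most one positive entry.*
2. *Every vector has at most one negative entry.*
3. *Every vector has at most two entries.*

*If none of these cases applies, addition is definable and case (ii) of Theorem 1 holds.*

*Proof.* In the three cases, apply Lemma 8 with all $\theta_p$ equal to $1$, $0$, and $\frac12$, respectively. Otherwise there are a vector with two positive entries, a vector with two negative entries, and a vector with at least three entries. Fixing variables at zero gives the forms in Lemma 9. We conclude as in (a)⇒(c) above. □

## 6. Consequences for Bounding Linear Programs

Let $\Pi$ be a set of polytopes, each described by linear inequalities. Consider the programs $\max\{c^Tx\mid Ax\le b\}$ whose constraints form an instance over $\Pi$. For a dual-feasible $y$, complementary slackness turns the inequalities with $y_i>0$ into equations. This replaces each polytope by one of its faces. The resulting *face system* is feasible if and only if the bound $b^Ty$ equals the optimal value.

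**Corollary 2.** *For every set $\Pi$ of polytopes, one of the following holds. Either every dual-feasible solution whose face system has a singleton consistent box is optimal, or there are programs with $n$ variables, $O(n)$ constraints, and a non-optimal dual-feasible solution whose face system requires width $\Omega(n)$.*

*Proof.* Apply Theorem 1 to the language of non-empty faces. Every instance over this language is a face system. To see this, let $y$ indicate the inequalities that are tight on the chosen faces, and put $c=A^Ty$. □

Dlask and Werner (2024, Remark 13) show that their rules are complete for Weighted Max-2-SAT and incomplete for clauses of length three. The next result shows that this threshold does not depend on their choice of local rules.

**Corollary 3.** *There are Weighted Max-SAT instances with $n$ variables and $O(n)$ clauses of length at most three, together with non-optimal dual solutions of their LP relaxations, whose complementary slackness conditions require refutations of width $\Omega(n)$.*

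*Proof.* Let $\Gamma$ consist of the equations $z_1+z_2+z_3=1$ on $[0,1]^3$, where each $z_p$ is $t_p$ or $1-t_p$. The equations $t_1+t_2+v=1$ and $t_3+t_4+(1-v)=1$ define $t_1+t_2+t_3+t_4=1$. The one-variable instance

$$x+x+x=1,\qquad x+x+x+x=1$$

is infeasible, and $[0.1,0.6]$ is a strict box for it. Proposition 2 gives instances over $\Gamma$ that require linear width. By its construction, each equation has three distinct variables.

Turn each equation into a clause with weight $2$ and dual value $1$. Add unit clauses with weight $1$ and dual value $1$ until the positive and negative occurrences of each variable have equal total dual value.

The complementary slackness conditions (Dlask & Werner, 2024, Equation (40)) then require the literals of each three-literal clause to sum to $1$. Apart from this, they only require each variable to lie in $[0,1]$. They are thus our infeasible instance, so the dual solution is not optimal. □

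## 7. Conclusion

For languages of compact convex relations, probing is refutation complete whenever any propagation of sublinear width is. For linear inequalities on the unit interval with arbitrary bounds, the only obstruction is the ability to define addition, and condition (6) recognizes its absence.

These results do not bound the number of propagation steps. They also concern whole languages, so stronger rules can still help on particular instances, or on classes with a restricted incidence graph.

Two questions remain open. The first is whether addition is still the only obstruction when the constraints are whole polytopes whose facets cannot be used separately. The second is whether Theorem 1 extends to vector-valued variables with convex domains.

## References

Amit, A., & Linial, N. (2002). Random graph coverings I: General theory and graph connectivity. *Combinatorica*, *22*(1).

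Aspvall, B., Plass, M. F., & Tarjan, R. E. (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, *8*(3).

Atserias, A., & Dalmau, V. (2022). Promise constraint satisfaction and width. In *ACM-SIAM Symposium on Discrete Algorithms*.

Atserias, A., & Ochremiak, J. (2019). Proof complexity meets algebra. *ACM Transactions on Computational Logic*, *20*(1).

Barto, L. (2016). The collapse of the bounded width hierarchy. *Journal of Logic and Computation*, *26*(3).

Barto, L., & Kozik, M. (2014). Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, *61*(1).

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow – resolution made simple. *Journal of the ACM*, *48*(2).

Boros, E., Crama, Y., Hammer, P. L., & Saks, M. (1994). A complexity index for satisfiability problems. *SIAM Journal on Computing*, *23*(1).

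Boros, E., Hammer, P. L., & Sun, X. (1994). Recognition of q-Horn formulae in linear time. *Discrete Applied Mathematics*, *55*(1).

Cottle, R. W., & Veinott, A. F. (1972). Polyhedral sets having a least element. *Mathematical Programming*, *3*.

Debruyne, R., & Bessière, C. (1997). Some practicable filtering techniques for the constraint satisfaction problem. In *International Joint Conference on Artificial Intelligence*.

Dlask, T., & Werner, T. (2022). Classes of linear programs solvable by coordinate-wise minimization. *Annals of Mathematics and Artificial Intelligence*, *90*(7), 777–807.

Dlask, T., & Werner, T. (2024). Using constraint propagation to bound linear programs. *Journal of Artificial Intelligence Research*, *80*, 665–718.

Hochbaum, D. S., Megiddo, N., Naor, J., & Tamir, A. (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, *62*.

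Kimura, K., & Makino, K. (2016). Trichotomy for integer linear systems based on their sign patterns. *Discrete Applied Mathematics*, *200*.

Kozik, M. (2021). Solving CSPs using weak local consistency. *SIAM Journal on Computing*, *50*(4).

Kun, G., & Szegedy, M. (2016). A new line of attack on the dichotomy conjecture. *European Journal of Combinatorics*, *52*.

Lhomme, O. (1993). Consistency techniques for numeric CSPs. In *International Joint Conference on Artificial Intelligence*, pp. 232–238.

Mottet, A., Nagy, T., Pinsker, M., & Wrona, M. (2024). Collapsing the bounded width hierarchy for infinite-domain constraint satisfaction problems: When symmetries are enough. *SIAM Journal on Computing*, *53*(6).

Průša, D., & Werner, T. (2019). Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization*, *29*(3), 1745–1771.

Vontobel, P. O., & Koetter, R. (2005). Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078.
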